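\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\Lin}{\mathbb{L}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Sharp Limits on Negative Curvature in Exact Smooth\\ Reformulations of the Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negative curvature methods find second-order critical points of equality-constrained programs that satisfy the linear independence constraint qualification (LICQ). To use them with inequality constraints, one can parametrize the feasible set exactly by such a system of equations. We determine what second-order criticality then guarantees for the $n\times n$ maximum-weight assignment problem with nonnegative weights. Consider exact $C^2$ reformulations that satisfy LICQ and do not depend on the weights. For every fixed $\rho\in(0,1)$, the least dimension of one whose second-order critical points all attain a fraction $\rho$ of the optimal value is $\Theta(n^{\lceil 1/(1-\rho)\rceil})$. This is the order of the neighborhood size at which classical local search has the same guarantee. The lower bound holds as soon as the parametrization stays feasible and reaches one permutation matrix. The upper bound is attained with a single equality constraint.
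\end{abstract}

\section{Introduction}

This paper asks how good the second-order critical points of a linear program can be after its inequalities have been rewritten as smooth equations. The question comes from the work of Goldfarb, Mu, Wright and Zhou \cite{GMWZ}. They give a curvilinear search for equality-constrained programs and prove, under a uniform form of LICQ, that its cluster points are second-order critical. For inequality constraints they suggest squared slack variables. They warn that these may create new second-order critical points, and they ask for better approaches \cite[Section 3.4]{GMWZ}.

One could hope for a better change of variables, after which the same method applies. Even if some second-order critical points were not optimal, they might all be nearly optimal. This is what happens for the low-rank formulation of the max-cut semidefinite program, one of the motivating examples in \cite{GMWZ}: with $O(kn)$ variables the relative error is $O(1/k)$ \cite{MMMO}.

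We show that for the assignment problem the same accuracy costs about $n^k$ variables. We consider every exact $C^2$ parametrization of the doubly stochastic matrices by equations satisfying LICQ, and we ask for a guarantee that holds for all nonnegative weights. For fixed $\rho\in(0,1)$, \emph{the least dimension at which all second-order critical points attain a fraction $\rho$ of the optimum is $\Theta(n^{\lceil 1/(1-\rho)\rceil})$}. The best guarantee therefore improves in steps. Dimension $O(n^2)$ gives $1/2$, any larger constant requires $\Omega(n^3)$, any constant above $2/3$ requires $\Omega(n^4)$, and so on. These are also the guarantees of local search with exchanges of two, three or more rows.

The agreement with local search is not automatic, because an eigenvalue computation examines a continuum of directions. For instance, the map $(z_0,z)\mapsto(z_0^2+\|z\|^2,2z_0z)$ covers a second-order cone with no extra variables, while a list of rays must be exponentially long to approximate that cone within a constant factor. Our lower bound rules out a saving of this kind for the assignment problem. The Hessians at a permutation matrix form a circulation with values in the positive semidefinite cone. We associate a matrix-valued random walk with this circulation, and compare the walk with a random Hamiltonian cycle. We know of no earlier trade-off between dimension and approximation ratio that holds for all smooth parametrizations of a feasible set.

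\paragraph{Organization.} Section \ref{sec:prelim} defines the reformulations we study and reviews related work. Section \ref{sec:main} proves the lower bound, constructs a matching reformulation, and discusses inexact reformulations. One lemma used in the construction is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $c_1,\dots,c_m$ be $C^2$ functions on $\R^{d+m}$, and let $\Omega$ be their common zero set. We call $\Omega$ \emph{regular of dimension $d$} if LICQ holds, that is, if $\nabla c_1(y),\dots,\nabla c_m(y)$ are linearly independent at every $y\in\Omega$. The tangent space $\mathcal T(y)$ is their orthogonal complement.

\begin{definition}[Generalized Gradient and Hessian \cite{GMWZ}]
Let $f$ be $C^2$ near a regular set $\Omega$, and put $\mathcal L(y,\lambda)=f(y)-\sum_i\lambda_ic_i(y)$. For $y\in\Omega$, let $\lambda^\star$ minimize $\|\nabla_y\mathcal L(y,\lambda)\|$. We write $\G_f(y)=\nabla_y\mathcal L(y,\lambda^\star)$, and we write $\Hs_f(y)$ for the quadratic form $\nabla^2_{yy}\mathcal L(y,\lambda^\star)$ restricted to $\mathcal T(y)$.
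\end{definition}

We view $\Hs_f(y)$ as a $d\times d$ matrix in an orthonormal basis. The point $y$ is \emph{second-order critical} for $f$ if $\G_f(y)=0$ and $\Hs_f(y)\succeq0$. The algorithm of \cite{GMWZ} never leaves such a point.

\begin{theorem}[Necessary Optimality Conditions \cite{NW}]\label{thm:nec}
Every local minimizer of $f$ on a regular set is second-order critical.
\end{theorem}

The multiplier $\lambda^\star$ is linear in $f$, and hence so are $\G_f(y)$ and $\Hs_f(y)$. Both vanish when $f$ is constant on $\Omega$, by Theorem \ref{thm:nec} applied to $\pm f$.

Let $n\ge2$. Denote by $\Aff$ the affine space of $n\times n$ matrices with all row and column sums equal to one, and by $\Lin$ the parallel linear space, of dimension $(n-1)^2$. Let $\DS=\{X\in\Aff: X\ge0\}$, where $\ge$ is entrywise. By Birkhoff's theorem, $\DS$ is the convex hull of the permutation matrices $P_\pi=\sum_ie_ie_{\pi(i)}^\top$. The \emph{assignment problem} with weights $W\ge0$ is
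\begin{equation}\label{eq:assign}
\opt(W)=\max\{\ip WX: X\in\DS\}.
\end{equation}

\begin{definition}[Exact Reformulation]
An exact reformulation of \eqref{eq:assign} of dimension $d$ is a regular set $\Omega$ of dimension $d$ together with a map $\varphi$, of class $C^2$ near $\Omega$, such that $\varphi(\Omega)=\DS$. It replaces \eqref{eq:assign} by
\[
\text{minimize}\quad f_W(y):=-\ip W{\varphi(y)}\qquad\text{subject to}\quad y\in\Omega.
\]
It has guarantee $\rho$ if $\ip W{\varphi(y)}\ge\rho\opt(W)$ for every $W\ge0$ and every second-order critical point $y$ of $f_W$. We denote by $d_n(\rho)$ the least dimension of an exact reformulation with guarantee $\rho$.
\end{definition}

The definition does not restrict the number of constraints or the cost of evaluating $\varphi$. The following lines of work are the closest to ours.

\paragraph{Squared slack variables.} Second-order critical points of the squared-slack formulation give weak second-order points of the original program; see Ding and Wright \cite{DW}, and Li, McKenzie and Yin \cite{LMY} for the simplex. Levin, Kileel and Boumal \cite{LKB} study general smooth parametrizations, and characterize those that send second-order critical points to stationary points. Our reformulations are lifts in their sense.

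For \eqref{eq:assign}, the substitution $X_{ij}=U_{ij}^2$ does not give a regular set. The constraint Jacobian has rank $2n-1$ when $U$ has no zero entries, but rank $n$ at $U=I$. Tang and Toh \cite{TT} work directly on such singular sets. They recover stationarity from a second-order condition on tangent sets, whose verification at a singular point involves a system of linear inequalities. Regularity is thus essential to our lower bound.

\paragraph{Low-rank semidefinite programming.} Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO} show that local maxima of the rank-$p$ Burer--Monteiro formulation of max-cut attain a fraction $1-1/(p-1)$ of the semidefinite optimum. Lower bounds on the rank needed to exclude spurious points appear in \cite{WW,OSV}. These results concern one family of parametrizations.

\paragraph{Local search and extended formulations.} It is classical that an assignment which cannot be improved by permuting $k$ rows has weight at least $(1-1/k)\opt(W)$; see \cite{PS} for this type of argument. There are $\Theta(n^k)$ such exchanges for fixed $k$. For \emph{linear} reformulations, Kaibel and Walter \cite{KW} show that requiring nondegeneracy can force exponential size. Braun and Pokutta \cite{BP} bound the size of linear approximations of the nonbipartite matching polytope. Neither result covers nonlinear maps, and $\DS$ itself is described by only $n^2$ inequalities.

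\section{Reformulations of the Assignment Problem}\label{sec:main}

In this section we prove the following theorem. We write $(a)_k=a(a-1)\cdots(a-k+1)$.

\begin{theorem}\label{thm:main}
Let $0<\rho<1$, $k=\lceil1/(1-\rho)\rceil$ and $g=\frac1{k-1}-(1-\rho)$, so that $k\ge2$ and $g>0$. For every $n\ge2k$,
\[
(g/6)^4\,(n-1)_k\ \le\ d_n(\rho)\ \le\ (3n)^k+(n-1)^2-1 .
\]
In particular, $d_n(\rho)=\Theta(n^k)$ for fixed $\rho$.
\end{theorem}

\begin{remark}
The accuracy may depend on $n$. For $2\le k\le n/2$ the theorem gives $d_n(1-1/k)\ge(n/2)^k/(6k^2)^4$. Hence exact reformulations of polynomial dimension cannot have guarantees tending to one.
\end{remark}

\subsection{Generalized Hessians at a permutation matrix}

An \emph{arc} is an ordered pair $(i,j)$ of distinct nodes in $[n]=\{1,\dots,n\}$. A \emph{walk} of length $\ell$ is a sequence $p=(i_0,\dots,i_\ell)$ whose consecutive pairs are arcs. It is a \emph{path} if its nodes are distinct. We write $p\subset S$ if all its arcs belong to the set $S$. For matrices, $\|\cdot\|$ is the spectral norm.

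\begin{definition}[Matrix Circulation]
A matrix circulation of order $d$ is a family of $d\times d$ matrices $A_{ij}\succeq0$, indexed by the arcs, such that
\[
B_i:=\sum_{j\ne i}A_{ij}=\sum_{j\ne i}A_{ji}\qquad\text{for all } i\in[n].
\]
We put $B=\sum_iB_i$ and $A(S)=\sum_{(i,j)\in S}A_{ij}$.
\end{definition}

\begin{lemma}\label{lem:vertex}
Let $\Omega$ be regular, and let $\varphi$ be $C^2$ near $\Omega$ with $\varphi(\Omega)\subseteq\DS$. Suppose that $y\in\Omega$ and $\varphi(y)=I$. Then the matrices $A_{ij}=\Hs_{\varphi_{ij}}(y)$ form a matrix circulation, and for every $W$,
\begin{equation}\label{eq:hess}
\G_{f_W}(y)=0,\qquad \Hs_{f_W}(y)=\sum_{i\ne j}(W_{ii}-W_{ij})A_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
For $i\ne j$ the point $y$ minimizes $\varphi_{ij}$ on $\Omega$. So $\G_{\varphi_{ij}}(y)=0$ and $A_{ij}\succeq0$. For each $i$ the function $\sum_{j\ne i}(\varphi_{ij}-\varphi_{ji})$ vanishes on $\Omega$, which gives the balance equations. Finally, the row sums show that on $\Omega$,
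\begin{equation}\label{eq:fW}
f_W=-\tr W+\sum_{i\ne j}(W_{ii}-W_{ij})\varphi_{ij}.
\end{equation}
Now \eqref{eq:hess} follows by linearity.
\end{proof}

Let $W$ equal $\theta$ on the diagonal, one on a set $S$ of arcs, and zero elsewhere. Then the Hessian in \eqref{eq:hess} is $\theta B-A(S)$. We therefore look for a large part $S$ of a permutation such that $A(S)\preceq\theta B$.

A scalar circulation with $B=1$ defines a stationary random walk. If $A(S)=1-\delta$, the union bound shows that this walk stays in $S$ for $\ell$ steps with probability at least $1-\ell\delta$. The next lemma gives a substitute for matrices that need not commute. It remains informative on the whole range $\ell\delta<1$, and this is why the thresholds in Theorem \ref{thm:main} are exact. The estimate is in the spirit of union bounds for sequential quantum measurements \cite{Gao}.

\begin{lemma}\label{lem:walk}
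Let $(A_{ij})$ be a matrix circulation with $B=I$, and let $\ell\ge1$. There are matrices $M_p\succeq0$, indexed by the walks of length $\ell$, with the following properties.
\begin{description}
\item[(a)] $\sum_pM_p\preceq I$.
\item[(b)] Let $S$ be a set of arcs with at most one arc entering each node, and put $\mu=\|\sum_{p\subset S}M_p\|$. Then
\[
\|A(S)\|\le1-\frac{(1-\sqrt\mu)^2}{\ell}.
\]
\end{description}
\end{lemma}

\begin{proof}
Let $B_i^{-1/2}$ denote the pseudoinverse of $B_i^{1/2}$, and define
\[
U_{ij}=A_{ij}^{1/2}B_i^{-1/2},\qquad V_{ij}=A_{ij}^{1/2}B_j^{-1/2},\qquad T_{ij}=V_{ij}^\top U_{ij}.
\]
The two expressions for $B_i$ give
\begin{equation}\label{eq:contr}
\sum_{j:\,j\ne i}U_{ij}^\top U_{ij}\preceq I\quad\text{for each }i,\qquad
\sum_{i:\,i\ne j}V_{ij}^\top V_{ij}\preceq I\quad\text{for each }j.
\end{equation}
For $p=(i_0,\dots,i_\ell)$ put
\[
R_p=T_{i_{\ell-1}i_\ell}\cdots T_{i_0i_1}B_{i_0}^{1/2},\qquad M_p=R_p^\top R_p .
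\]
By \eqref{eq:contr} we have $\|V_{ij}\|\le1$, and hence $\sum_jT_{ij}^\top T_{ij}\preceq I$. Summing over $i_\ell,i_{\ell-1},\dots,i_1$ in turn gives $\sum_pM_p\preceq\sum_iB_i=I$. This proves (a).

For (b), consider block vectors $x=(x_i)$ indexed by the nodes. Define block vectors indexed by the arcs through $(Ux)_{ij}=U_{ij}x_i$ and $(Vx)_{ij}=V_{ij}x_j$. The operators $U$ and $V$ have norm at most one, by \eqref{eq:contr}. Let $\Pi$ be the orthogonal projection that keeps the blocks in $S$, and let $T=V^\top\Pi U$. Then $(Tx)_j=T_{ij}x_i$ if $(i,j)\in S$, and $(Tx)_j=0$ if no arc of $S$ enters $j$.

Let $h$ be a unit eigenvector of $A(S)$ for its largest eigenvalue, which we write as $1-\delta$. Put $u=(B_i^{1/2}h)$ and $w=(A_{ij}^{1/2}h)$. Then
\[
\|u\|=1,\qquad Uu=w,\qquad V^\top w=u,\qquad\|(I-\Pi)w\|^2=\delta.
\]
The second identity uses $\ker B_i\subseteq\ker A_{ij}$, and the third uses $\sum_iA_{ij}=B_j$. For every $x$ we obtain
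\[
Tx-u=V^\top\big(\Pi U(x-u)-(I-\Pi)w\big).
\]
The two terms in the parentheses are orthogonal, so
\[
\|Tx-u\|^2\le\|x-u\|^2+\delta .
\]
Iterating from $x=u$ gives $\|T^\ell u-u\|^2\le\ell\delta$. On the other hand, each node is the end of at most one walk of length $\ell$ in $S$. Hence
\[
\|T^\ell u\|^2=\sum_{p\subset S}\|R_ph\|^2\le\mu .
\]
The triangle inequality gives $1-\sqrt\mu\le\sqrt{\ell\delta}$. Since $\mu\le1$ by (a), we may square this inequality, and (b) follows.
\end{proof}

\subsection{Lower bound}

The lower bound needs neither compactness of $\Omega$ nor surjectivity of $\varphi$.

\begin{theorem}\label{thm:lower}
Let $\ell\ge1$, $n\ge2\ell+2$ and $d\ge1$ be integers such that
\begin{equation}\label{eq:rho}
\bar\rho:=1-\frac1\ell+6\left(\frac d{(n-1)_{\ell+1}}\right)^{1/4}\le1 .
\end{equation}
Let $\Omega$ be regular of dimension $d$, and let $\varphi$ be $C^2$ near $\Omega$ with $\varphi(\Omega)\subseteq\DS$. Suppose that $y\in\Omega$ and that $\varphi(y)$ is a permutation matrix. Then there is a nonempty open set of positive weight matrices $W$ for which $y$ is second-order critical for $f_W$ and
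\[
\ip W{\varphi(y)}<\bar\rho\,\opt(W).
\]
\end{theorem}

The proof rests on one more lemma. The matrices $M_p$ have total trace at most $d$, and there are about $n^{\ell+1}$ paths, so most of them are small. Traces bound dimension in a similar way in Nayak's argument for quantum encodings \cite{Nayak}. We must also show that the $n$ matrices along a cycle do not accumulate in a common direction; otherwise we would lose a factor $n$.

\begin{lemma}\label{lem:cycle}
Let $\ell\ge1$ and $n\ge2\ell+2$, and let $(A_{ij})$ be a matrix circulation of order $d\ge1$. Put
\[
\beta=\left(\frac{2d}{(n-1)_{\ell+1}}\right)^{1/4},\qquad\theta=1-\frac1\ell+4\beta .
\]
Then there are a number $\theta'<\theta$ and a set $S$ of at least $(1-\beta^2)n$ arcs of a directed Hamiltonian cycle such that $A(S)\preceq\theta'B$.
\end{lemma}

\begin{proof}
If $B=0$, any Hamiltonian cycle will do. Otherwise, note that all $A_{ij}$ vanish on $\ker B$. We restrict them to the range of $B$ and multiply on both sides by $B^{-1/2}$. Thus we may assume that $B=I$ and that the order is at most $d$. The matrices of Lemma \ref{lem:walk} then satisfy
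\begin{equation}\label{eq:traces}
\sum_p\tr M_p\le d,\qquad\sum_{p,p'}\tr(M_pM_{p'})\le d,
\end{equation}
and every term in these sums is nonnegative.

Let $\pi$ be a uniformly random $n$-cycle, and let $p_i=(i,\pi(i),\dots,\pi^\ell(i))$. A fixed union of node-disjoint paths with $a$ arcs in total lies in $(n-1-a)!$ of the $(n-1)!$ cycles, as one sees by contracting the paths. So a fixed path of length $\ell$ lies in $\pi$ with probability $1/(n-1)_\ell$. Two node-disjoint ones both do so with probability $1/(n-1)_{2\ell}$. By \eqref{eq:traces}, the quantity
\[
\frac1n\sum_i\tr M_{p_i}+\sum_{\substack{i,j:\ p_i,\,p_j\\ \text{node-disjoint}}}\tr(M_{p_i}M_{p_j})
\]
has expectation at most
\[
\frac d{n\,(n-1)_\ell}+\frac d{(n-1)_{2\ell}}\le\frac{2d}{(n-1)_{\ell+1}}=\beta^4 .
\]
Fix a cycle $\pi$ for which it is at most $\beta^4$.

Call $i$ \emph{light} if $\|M_{p_i}\|\le\beta^2$. By Markov's inequality, at least $(1-\beta^2)n$ nodes are light. Let $S=\{(i,\pi(i)): i\text{ is light}\}$. Every walk of length $\ell$ in $S$ equals $p_i$ for some light $i$. Therefore
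\[
\mu:=\Big\|\sum_{p\subset S}M_p\Big\|\le\Big\|\sum_{i\text{ light}}M_{p_i}\Big\|=\|\Gamma\|,
\]
where $\Gamma$ is the Gram matrix with blocks $\Gamma_{ij}=M_{p_i}^{1/2}M_{p_j}^{1/2}$, indexed by the light nodes.

Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ keeps the blocks for which $p_i$ and $p_j$ share a node. Each block row and block column of $\Gamma'$ has at most $2\ell+1$ nonzero blocks, each of norm at most $\beta^2$. So $\|\Gamma'\|\le(2\ell+1)\beta^2$. Since $\|\Gamma_{ij}\|_F^2=\tr(M_{p_i}M_{p_j})$, the choice of $\pi$ gives $\|\Gamma''\|\le\|\Gamma''\|_F\le\beta^2$. Thus
\[
\mu\le(2\ell+2)\beta^2\le4\ell^2\beta^2 .
\]
Lemma \ref{lem:walk}(b) now yields
\[
\theta':=\|A(S)\|\le1-\frac1\ell+\frac{2\sqrt\mu-\mu}{\ell}<1-\frac1\ell+4\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
After permuting columns, we may assume that $\varphi(y)=I$. Apply Lemma \ref{lem:cycle} to the circulation of Lemma \ref{lem:vertex}, and set
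\begin{equation}\label{eq:W}
W^0=\theta I+\sum_{(i,j)\in S}e_ie_j^\top .
\end{equation}
Let $\rho_0=1-1/\ell+5\beta$. Since $5\cdot2^{1/4}<6$, we have $\rho_0<\bar\rho\le1$, and so $\beta<1/5$. It follows that $\rho_0(1-\beta^2)\ge\rho_0-\beta^2\ge\theta$. As $\opt(W^0)\ge|S|\ge(1-\beta^2)n$, we obtain
\begin{equation}\label{eq:ratio}
\tr W^0=\theta n\le\rho_0\opt(W^0)<\bar\rho\,\opt(W^0).
\end{equation}
If every entry of $W$ is within $\eta$ of the corresponding entry of $W^0$, then \eqref{eq:hess} gives
\begin{equation}\label{eq:margin}
\G_{f_W}(y)=0,\qquad\Hs_{f_W}(y)\succeq(\theta-\theta'-2\eta)B .
\end{equation}
For small $\eta>0$ the coefficient of $B$ is positive, and $\tr W<\bar\rho\opt(W)$ by continuity. The positive matrices in a small open neighborhood of $W^0$ form the required set.
\end{proof}

\begin{remark}
Suppose that $y$ satisfies the second-order sufficient condition for the weights $W=\varphi(y)$. This means that $B\succ0$. By \eqref{eq:margin}, $y$ is then a strict local minimizer of $f_W$ for all the weights constructed above. Without this condition $y$ may be a degenerate saddle point, and we do not claim that it attracts other starting points.
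\end{remark}

\subsection{A matching reformulation}

We now build the exchanges of $k$ rows into a reformulation, as directions of curvature.

\begin{theorem}\label{thm:upper}
For all integers $n,k\ge2$ there is an exact reformulation of dimension $(3n)^k+(n-1)^2-1$ with guarantee $1-1/k$. Its data are $C^\infty$, and $\Omega$ is compact and defined by one equation.
\end{theorem}

\begin{remark}
By compactness, this reformulation satisfies Assumption 2 of \cite{GMWZ}. Its purpose is to show that the lower bound is sharp. We do not claim that $\varphi$ can be evaluated efficiently.
\end{remark}

The exchanges must be available on every face of $\DS$, and they must vary smoothly. Giving a variable to every cycle through $k$ rows and $k$ columns would take about $n^{2k}$ variables. The next lemma shows that $r=(3n)^k$ suffice. For $X\in\DS$, let $\Lin_X$ be the space of matrices in $\Lin$ that vanish outside $\supp X$. We use $\|\cdot\|_\infty$ for the largest absolute entry, and also for the operator norm that it induces on $\Lin$.

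\begin{lemma}\label{lem:moves}
There is a $C^\infty$ map $F:\Aff\times\R^r\to\Lin$, homogeneous quadratic in its second argument, such that the following hold for every $X\in\DS$.
\begin{description}
\item[(a)] For all $z$, we have $F(X,z)\ge-\|z\|^2X$, and both $\|F(X,z)\|_\infty$ and $\|D_XF(X,z)\|_\infty$ are at most $\|z\|^2/(2n)$.
\item[(b)] If $W\ge0$ is orthogonal to $\Lin_X$ and $\ip W{F(X,z)}\le0$ for all $z$, then $\ip WX\ge(1-1/k)\opt(W)$.
\end{description}
\end{lemma}

The proof is in the appendix. To construct the reformulation, put $\tau=n^{-2}$. By Carath\'eodory's theorem, each $X\in\DS$ is a convex combination of fewer than $n^2$ permutation matrices. Hence
\begin{equation}\label{eq:cara}
\text{every $X\in\DS$ has a permutation $\pi$ with $X_{i\pi(i)}>\tau$ for all $i$.}
\end{equation}

Choose a smooth convex nonincreasing function $\xi:\R\to[0,\infty)$ that vanishes on $[\tau,\infty)$ and satisfies $\xi(\tau/2)=1$. Let $\kappa(Y)=\sum_{i,j}\xi(Y_{ij})$. Identifying $\Aff$ with $\R^{(n-1)^2}$, define
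\begin{equation}\label{eq:Omega}
\Omega=\{(Y,z)\in\Aff\times\R^r:\ \kappa(Y)+\|z\|^2=1\}.
\end{equation}
On $\Omega$ all entries of $Y$ are at least $\tau/2$. So $Y\in\DS$, and $\Omega$ is compact. The function $\kappa(Y)+\|z\|^2$ is convex, and it vanishes when $z=0$ and $Y=\mathbf 1\mathbf 1^\top/n$. Its gradient is therefore nonzero on $\Omega$. Thus $\Omega$ is regular of dimension $r+(n-1)^2-1$.

Let $\chi(x)=\exp(-1/(x-\tau))$ for $x>\tau$, and $\chi(x)=0$ otherwise. Define
\[
b_\pi(Y)=\frac{\prod_i\chi(Y_{i\pi(i)})}{\sum_\sigma\prod_i\chi(Y_{i\sigma(i)})},\qquad q(Y)=\sum_\pi b_\pi(Y)P_\pi ,
\]
where the sums run over all permutations. By \eqref{eq:cara}, the map $q$ is smooth near $\DS$, and it takes values in $\DS$. Finally, with $s=\|z\|^2$, set
\begin{equation}\label{eq:phi}
\varphi(Y,z)=\Psi+F(\Psi,z),\qquad\text{where }\Psi=(1-s^2)\,q(Y)+s^2\,Y .
\end{equation}
On $\Omega$ we have $s\le1$ and $\Psi\in\DS$. Lemma \ref{lem:moves}(a) then gives $\varphi(\Omega)\subseteq\DS$.

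\begin{lemma}\label{lem:q}
Let $Y\in\DS$ and $X=q(Y)$. Let $Q:\Lin\to\Lin$ be the derivative of $q$ at $Y$, and let $N$ be the matrix with entries $-\xi'(Y_{ij})\ge0$.
\begin{description}
\item[(a)] $Q$ is diagonalizable with nonnegative eigenvalues, and its range is $\Lin_X$.
\item[(b)] $N$ is orthogonal to $X$ and to $\Lin_X$.
\end{description}
\end{lemma}

\begin{proof}
If $X_{ij}>0$, then $Y_{ij}>\tau$ and so $N_{ij}=0$. This proves (b). It also shows that the permutations supported in $\supp X$ are exactly those with $b_\pi(Y)>0$.

Consider the positive semidefinite operator
\[
CE=\sum_\pi b_\pi(Y)\,\ip{P_\pi-X}E\,(P_\pi-X)
\]
on $\R^{n\times n}$. Its range is spanned by the matrices $P_\pi-X$ with $b_\pi(Y)>0$, and these lie in $\Lin_X$. Conversely, for small $E\in\Lin_X$, Birkhoff's theorem writes $X+E$ as a convex combination of these $P_\pi$. So the range of $C$ is $\Lin_X$.

Let $\Delta$ be the operator that multiplies entry $(i,j)$ by $(Y_{ij}-\tau)^{-2}$ if $Y_{ij}>\tau$, and by one otherwise. The functions $b_\pi$ that vanish at $Y$ have zero derivative there. Differentiating the others gives $QE=C\Delta E$. As $\Delta$ is positive definite, $C\Delta$ is similar to $\Delta^{1/2}C\Delta^{1/2}\succeq0$. It is therefore diagonalizable with nonnegative eigenvalues, and it maps its range $\Lin_X$ onto itself. Restricting it to the invariant subspace $\Lin\supseteq\Lin_X$ proves (a).
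\end{proof}

\begin{lemma}\label{lem:subm}
At every $(Y,z)\in\Omega$ with $z\ne0$, the derivative of $\varphi$ maps the tangent space of $\Omega$ onto $\Lin$.
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lem:q}. The operators
\[
K=(1-s^2)Q+s^2I,\qquad J=I+D_XF(\Psi,z)
\]
are invertible on $\Lin$, by Lemmas \ref{lem:q}(a) and \ref{lem:moves}(a). For $E\in\Lin$, the vector $(E,\ip NE\,z/(2s))$ is tangent to $\Omega$, and the derivative of $s$ along it is $\ip NE$. The derivative of $\varphi$ along it is
\[
J\big(KE+\ip NE\,Z\big),\qquad\text{where }Z=2s(Y-X)+s^{-1}J^{-1}F(\Psi,z)\in\Lin .
\]
It suffices to show that the map $E\mapsto KE+\ip NE Z$ is injective on $\Lin$.

Lemma \ref{lem:moves}(a) gives $\|J^{-1}-I\|_\infty\le s/n$, and hence
\[
\|s^{-1}(J^{-1}-I)F(\Psi,z)\|_\infty\le\frac s{2n^2}=\frac{s\tau}2 .
\]
All entries of $Y$ are at least $\tau/2$, so $s^{-1}J^{-1}F(\Psi,z)\ge-\Psi-sY$. Since $N\ge0$ and $\ip NX=0$, we conclude that
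\[
\ip NZ\ge(2s-s^2-s)\ip NY\ge0 .
\]
Now suppose that $KE+\ip NEZ=0$. Lemma \ref{lem:q} gives $\ip N{QE}=0$. Taking the inner product with $N$ therefore yields $\ip NE\,(s^2+\ip NZ)=0$. Thus $\ip NE=0$, then $KE=0$, and finally $E=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first show that $\varphi(\Omega)=\DS$. If $(Y,0)\in\Omega$, then some entry of $Y$ is below $\tau$. So $\varphi(Y,0)=q(Y)$ has a zero entry, and it lies on the boundary of $\DS$ in $\Aff$. By Lemma \ref{lem:subm}, the image of the rest of $\Omega$ is a nonempty open subset of $\Aff$. Since $\Omega$ is compact, $\varphi(\Omega)$ meets the interior of $\DS$ in a nonempty set that is both open and relatively closed. It therefore contains the whole interior, and hence all of $\DS$.

Next, let $W\ge0$ and let $(Y,z)$ be second-order critical for $f_W$. If $z\ne0$, Lemma \ref{lem:subm} shows that $W\perp\Lin$, and then every feasible point is optimal.

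Suppose that $z=0$, and let $X=q(Y)=\varphi(Y,0)$. With $\lambda$ the multiplier of \eqref{eq:Omega}, the first-order condition gives
\[
\ip W{QE}=\lambda\ip NE\qquad\text{for all }E\in\Lin .
\]
By Lemma \ref{lem:q}(a), $\Lin=\Lin_X\oplus\ker Q$. The functional $\ip N\cdot$ is nonzero on $\Lin$ by LICQ, and it vanishes on $\Lin_X$. So it is nonzero on $\ker Q$. Hence $\lambda=0$, and then $W\perp\Lin_X$.

Every vector $(0,h)$ is tangent to $\Omega$ at $(Y,0)$, and
\[
\varphi(Y,th)=X+t^2F(X,h)+O(t^4).
\]
Since $\lambda=0$, the second-order condition gives $\ip W{F(X,h)}\le0$ for all $h$. Lemma \ref{lem:moves}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Theorem \ref{thm:upper}, because $1-1/k\ge\rho$. For the lower bound, take an exact reformulation of dimension $d<(g/6)^4(n-1)_k$. We have $d\ge1$, since a regular set of dimension zero is countable. With $\ell=k-1$, the number in \eqref{eq:rho} satisfies $\bar\rho<1-1/\ell+g=\rho$. By Theorem \ref{thm:lower}, the reformulation does not have guarantee $\rho$.
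\end{proof}

\subsection{Discussion: inexact reformulations}

The lower bound needs some form of exactness. Take \eqref{eq:Omega} with a scalar $z$, and use the map $(Y,z)\mapsto Y$. This is the squared-slack form of the convex constraint $\kappa(Y)\le1$. Its second-order critical points give KKT points \cite[Theorem 3.3]{DW}, which maximize $\ip WY$ under that constraint. The matrix $(1-1/n)X+\tau\mathbf 1\mathbf 1^\top$ is feasible for every $X\in\DS$. So all second-order critical points attain a fraction $1-1/n$ of $\opt(W)$, in dimension $(n-1)^2$, but no assignment is represented. By Theorem \ref{thm:lower}, a parametrization of the same dimension that stays in $\DS$ and represents even one assignment cannot guarantee more than $1/2+O(n^{-1/4})$.

The obstruction does survive small errors, in the form of approximate second-order critical points. We state this under the Taylor estimates that appear in \cite[Lemma 1]{GMWZ}. Here $\Pi_\Omega$ denotes a nearest-point projection onto $\Omega$.

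\begin{proposition}
Let $\ell,n,d,\bar\rho$ be as in Theorem \ref{thm:lower}. Let $\Omega$ be regular of dimension $d$, let $\varphi$ be $C^2$ near $\Omega$ with $\varphi(\Omega)\subseteq\Aff$, and let $y\in\Omega$. Suppose that $\eta,C_0,C_1>0$, and that each off-diagonal entry $\psi=\varphi_{ij}$ satisfies $\psi\ge-\eta$ on $\Omega$, $\psi(y)\le\eta$, and
\begin{align*}
\big|\psi(\Pi_\Omega(y+h))-\psi(y)-\G_\psi(y)^\top h\big|&\le C_0\|h\|^2,\\
\big|\psi(\Pi_\Omega(y+h))-\psi(y)-\G_\psi(y)^\top h-\tfrac12h^\top\Hs_\psi(y)h\big|&\le C_1\|h\|^3
\end{align*}
for all $h\in\mathcal T(y)$. Then there is $W\in[0,1]^{n\times n}$ with $\opt(W)\ge n/2$ such that
\[
\|\G_{f_W}(y)\|\le n^2\sqrt{8C_0\eta},\qquad
\Hs_{f_W}(y)\succeq-6n^2C_1^{2/3}\eta^{1/3}I,\qquad
\ip W{\varphi(y)}\le\bar\rho\opt(W)+n^2\eta .
\]
\end{proposition}

\begin{proof}
The first estimate gives $-2\eta\le\G_\psi(y)^\top h+C_0\|h\|^2$. Taking $h=-\G_\psi(y)/(2C_0)$ shows that $\|\G_\psi(y)\|^2\le8C_0\eta$. Averaging the second estimate over $\pm h$, with $\|h\|=(\eta/C_1)^{1/3}$, shows that $\Hs_\psi(y)\succeq-\zeta I$ for $\zeta=6C_1^{2/3}\eta^{1/3}$.

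The matrices $\Hs_{\varphi_{ij}}(y)+\zeta I$ thus form a matrix circulation. Apply Lemma \ref{lem:cycle} to it, and let $W$ be the matrix \eqref{eq:W}. As before, $\theta\le1$, $\opt(W)\ge(1-\beta^2)n\ge n/2$, and \eqref{eq:ratio} holds. Moreover,
\[
\sum_{i\ne j}(W_{ii}-W_{ij})\big(\Hs_{\varphi_{ij}}(y)+\zeta I\big)\succeq0 .
\]
Identity \eqref{eq:fW} is still valid. Its sum has fewer than $n^2$ terms, with coefficients in $[-1,1]$. The three bounds follow.
\end{proof}

For the question raised in \cite{GMWZ}, these results mean that a better exact change of variables cannot handle degenerate inequality constraints in general. An approach that obtains near-optimality from second-order criticality, in polynomial dimension, must give up one of our hypotheses. For example, it can perturb the feasible set, allow singular points as in \cite{TT}, or adapt the parametrization to the objective or the current iterate.

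\section{Appendix}

\subsection{Proof of Lemma \ref{lem:moves}}

We regard rows and columns as the nodes of a complete bipartite graph, and $\supp X$ as a subgraph. We first select a few row--column pairs in a way that varies continuously with $X$.

\begin{proposition}\label{prop:links}
There are $C^\infty$ functions $\omega_{ij}:\Aff\to[0,\infty)$ such that, for every $X\in\DS$, the set $\Lambda(X)=\{(i,j):\omega_{ij}(X)>0\}$ has the following properties.
\begin{description}
\item[(a)] It has at most $3n$ elements, and it contains the support of a permutation matrix.
\item[(b)] For each $(i,j)\in\Lambda(X)$, row $i$ and column $j$ are joined by a path in $\supp X$.
\end{description}
\end{proposition}

\begin{proof}
Call a partition of the $2n$ nodes \emph{balanced} if each class has as many rows as columns. Let $\Sigma$ be the simplicial complex whose simplices are the chains of balanced partitions under refinement. A balanced partition has between $1$ and $n$ classes, so $\dim\Sigma\le n-1$. We view a point of $\Sigma$ as a probability distribution supported on a chain.

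For $X\in\DS$ and $0<t<\tau$, take the union of the perfect matchings on which all entries of $X$ exceed $t$. There is at least one, by \eqref{eq:cara}. The components of this union form a balanced partition $\mathcal P_t(X)$, which becomes coarser as $t$ decreases. Each of its classes is connected in $\supp X$. Let $\nu(X)\in\Sigma$ be the distribution of $\mathcal P_t(X)$ for $t$ uniform on $(0,\tau)$. The partitions $\mathcal P_t(X)$ and $\mathcal P_t(X')$ agree for all $t$ outside a set of length at most $n^2\|X-X'\|_\infty$. Hence $\nu:\DS\to\Sigma$ is continuous.

For a balanced partition $\mathcal P$, let $\DS_{\mathcal P}$ be the face of $\DS$ consisting of the matrices that vanish between different classes. It is nonempty, and it grows when $\mathcal P$ becomes coarser. We construct a continuous map $\Phi:\Sigma\to\DS$ that sends each $j$-simplex with coarsest partition $\mathcal P$ into the $j$-skeleton of $\DS_{\mathcal P}$. For $j=0$, choose a vertex of $\DS_{\mathcal P}$. For $j\ge1$, the boundary of the simplex has already been mapped into the $j$-skeleton of $\DS_{\mathcal P}$. The $j$-skeleton of a contractible cell complex is $(j-1)$-connected, by cellular approximation \cite[Section 4.1]{Hatcher}. So the map extends over the simplex.

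Put $\widehat X=\Phi(\nu(X))$. This matrix depends continuously on $X$, and its support satisfies (b). It is doubly stochastic, so its support contains a permutation. It also lies in a face of $\DS$ of dimension at most $n-1$. The row and column sums impose at most $2n-1$ independent equations, so
\[
|\supp\widehat X|-(2n-1)\le\dim\Lin_{\widehat X}\le n-1 .
\]
Thus $\supp\widehat X$ satisfies (a). Finally, every closed subset of $\Aff$ is the zero set of a nonnegative $C^\infty$ function \cite[Chapter 2]{Lee}. Choose $\omega_{ij}$ with zero set $\{X\in\DS:\widehat X_{ij}=0\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moves}]
Let $p$ be a simple path from row $i$ to column $j$ in the complete bipartite graph. Write $X^p$ for the product of the entries of $X$ on its edges. Let $E_p$ be the matrix with entries $+1,-1,\dots,+1$ on its successive edges, and zero elsewhere. The vector of row sums of $E_p$ is $e_i$, and its vector of column sums is $e_j$.

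For a sequence $\gamma=((i_1,j_1),\dots,(i_k,j_k))$ of row--column pairs, with repetitions allowed, put $j_{k+1}=j_1$ and define
\[
F_\gamma(X)=\Big(\prod_{a=1}^k\omega_{i_aj_a}(X)\Big)\sum_{p_1,\dots,p_k}X^{p_1}\cdots X^{p_k}\sum_{a=1}^k\big(e_{i_a}e_{j_{a+1}}^\top-E_{p_a}\big).
\]
Here $p_a$ runs over the simple paths from row $i_a$ to column $j_a$. The innermost sum has zero row and column sums, so $F_\gamma$ is a smooth map from $\Aff$ to $\Lin$. On $\DS$, each negative contribution to entry $(i,j)$ contains the factor $X_{ij}$. By compactness, there is a constant $c$ such that $F_\gamma(X)\ge-cX$ for all $\gamma$ and all $X\in\DS$.

Choose vectors $w_\gamma\in\R^r$ such that any $r$ or fewer of them are linearly independent. Distinct points on the curve $(1,t,\dots,t^{r-1})$ will do. Define
\[
F(X,z)=\epsilon\sum_\gamma\ip{w_\gamma}z^2F_\gamma(X).
\]
Property (a) holds when $\epsilon>0$ is small enough.

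Let $X$ and $W$ be as in (b). We have $F_\gamma(X)=0$ unless $\gamma\in\Lambda(X)^k$, and there are at most $r=(3n)^k$ such sequences. Their vectors $w_\gamma$ are linearly independent. So we can choose $z$ to isolate any one of them, and we obtain
\begin{equation}\label{eq:isolate}
\ip W{F_\gamma(X)}\le0\qquad\text{for all }\gamma\in\Lambda(X)^k .
\end{equation}

Since $W\perp\Lin_X$, there are $u,v\in\R^n$ with $W_{ij}=u_i+v_j$ on $\supp X$. In particular, $\ip WX=\sum_iu_i+\sum_jv_j$. If $p$ joins row $i$ to column $j$ and $X^p>0$, then $\ip W{E_p}=u_i+v_j$. By Proposition \ref{prop:links}(b), such a path exists for every pair in $\Lambda(X)$. After division by a positive factor, \eqref{eq:isolate} becomes
\begin{equation}\label{eq:exchange}
\sum_{a=1}^kW_{i_aj_{a+1}}\le\sum_{a=1}^k(u_{i_a}+v_{j_a})\qquad\text{for all }\gamma\in\Lambda(X)^k .
\end{equation}

We finish with the averaging argument of local search. Let $\sigma$ be a permutation supported in $\Lambda(X)$, and let $\pi$ be an optimal assignment. For $i\in[n]$, put $i_a=(\sigma^{-1}\pi)^{a-1}(i)$ and $j_a=\sigma(i_a)$ for $1\le a\le k$. Then $j_{a+1}=\pi(i_a)$ for $a<k$. Dropping the nonnegative term $W_{i_kj_1}$ from \eqref{eq:exchange} gives
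\[
\sum_{a=1}^{k-1}W_{i_a\pi(i_a)}\le\sum_{a=1}^k(u_{i_a}+v_{\sigma(i_a)}).
\]
For each $a$, the map $i\mapsto i_a$ is a permutation. Summing over $i$ therefore gives $(k-1)\opt(W)\le k\ip WX$.
\end{proof}

\end{document}
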